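# Infeasible Actions Decide Learning in Monotone Nonatomic Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether repeated best replies lead to the variational Wardrop equilibrium of a monotone nonatomic aggregative game. The answer depends on how far monotonicity extends beyond the action sets. Let these sets lie in a ball of radius $R$, and let $\kappa$ be the condition number of the game. If monotonicity holds on the ball of radius $24\kappa R$, then best-reply dynamics converge exponentially and fictitious play converges polynomially. The rates are independent of the dimension, the types and the coupling constraint, and no potential or separability is needed. The radius is optimal up to an absolute constant: there are planar games, strongly monotone on a ball of radius $c\kappa R$, in which both processes circle forever. For games with finitely many types, the corresponding threshold is a mass of order $1/\kappa$ per type.

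## 1. Introduction

We study learning by best replies in the nonatomic aggregative games of Jacquot and Wan [1]. We show that convergence is governed by the costs of actions that no player is allowed to take, and we determine how many of these actions matter.

**A motivating example.** Every day, an energy operator publishes a forecast $Z\in\mathbb R^T$ of the aggregate load. Household $\theta$ then selects a schedule $x$ in its own convex set so as to minimize

$$f_\theta(x,Z)=\langle x,\mathbf c(Z)\rangle+d_\theta\big(x-n_\theta(Z)\big).\tag{1}$$

Here $\mathbf c$ is the tariff, and $d_\theta$ is the discomfort of departing from a reference schedule $n_\theta(Z)$, which depends on what the others do. The next forecast is the average of the loads observed so far. This is fictitious play, and it requires no knowledge of the types. Does the forecast converge?

The equilibrium theory of such games, with infinitely many types and a coupling constraint, is developed in [1] under a monotonicity inequality on action profiles. That inequality is imposed on all profiles with values in a cube $\mathcal M$, slightly larger than the action sets. Existence and uniqueness use it only for feasible profiles, so the choice of $\mathcal M$ looks like a convention. Our question is whether the size of this domain has any consequence for the behavior of the players.

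**Main results.** Suppose that the action sets lie in the ball of radius $R$ and that marginal costs are $L$-Lipschitz. Suppose also that the game is aggregatively strongly monotone with modulus $\beta$ on the ball of radius $r$. Put $\kappa=L/\beta$.

Theorem 3.1 shows that $r\ge24\kappa R$ is sufficient. The gap of every best-reply trajectory decays like $e^{-t/(14\kappa)}$, and that of every fictitious play like $k^{-c/\kappa^2}$. Best replies need not be unique. In particular, both processes converge in every game that is aggregatively strongly monotone on the whole space.

Theorem 4.1 shows that $r=c\kappa R$ is not sufficient, even for a strongly monotone game with one smooth cost function and $T=2$. Thus no bounded domain fixed in advance guarantees convergence.

Theorems 3.2 and 4.1 give a second threshold. It concerns finite-type games that are strongly monotone only on symmetric profiles, with no restriction on the actions. Best-reply dynamics converge if every type has mass at most $1/(160\kappa)$, and may cycle if every type has mass at least $C/\kappa$.

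The mechanism is as follows. A best reply is computed against the current aggregate, which is not the aggregate that it generates, and monotonicity says nothing directly about such inconsistent pairs. In a nonatomic game, consistency can be restored by sending a group of mass about $1/\kappa$ to a distance about $\kappa R$. The group is too small to destroy the monotonicity inequality.

**Related work.** The gap is a classical Lyapunov function for best replies. It is used by Hofbauer and Sorin [2] for zero-sum games and by Hofbauer and Sandholm [3] for stable population games. With a continuum of players, fictitious play is known to converge in potential mean field games [4] and under Lasry–Lions monotonicity [5, 6]. For aggregative costs, the latter condition holds only in the public products games of [1] (Proposition 2.2 below), so it generally excludes (1). Other convergence results rely on quadratic costs [7], or on conditions such as diagonal dominance [8]. The recent preprint [9] studies best-reply dynamics with finitely many players, including games with a scalar aggregate. The point of our negative result is the amount of monotonicity compatible with cycles.

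Monotonicity on profiles is the static counterpart of displacement monotonicity in mean field games. There, perturbing a small group of players is a known way of deriving convexity [10]. Meynard [11] leaves open whether displacement monotonicity alone makes fictitious play converge. We answer the static form of this question for interaction through the mean.

When all players have the same cost $\langle x,\mathbf c(Z)\rangle$, fictitious play is the Frank–Wolfe method for a variational inequality. Convergence was proved by Hough [12] and rates by Harks [13], and a dimension-free polynomial rate for strongly monotone operators is reported in [14]. We claim no improvement in that case. Our costs depend on the player's action and on the aggregate in a general, nonseparable way.

**Structure.** Section 2 presents the model and the two learning processes. Section 3 proves the convergence results, and Section 4 constructs the cycling games.

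**Notation.** We write $|\cdot|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ centered at $0$. The norm of $L^2([0,1],\mathbb R^T)$ is $\|\cdot\|$, and both inner products are written $\langle\cdot,\cdot\rangle$. A *profile* is a bounded measurable map $x:[0,1]\to\mathbb R^T$. Its aggregate is denoted by the corresponding capital letter, $X=\int x$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Monotonicity Radius and Best Replies

### 2.1. Nonatomic aggregative games

The players are the points of $\Theta=[0,1]$, with Lebesgue measure $\mu$.

**Assumption 1 (Actions).** The action sets $\mathcal X_\theta\subset B_R$ are nonempty, convex and compact, with measurable graph. The constraint set $A\subset\mathbb R^T$ is closed and convex. The set of feasible profiles
$$\mathcal X(A)=\{x:\ x_\theta\in\mathcal X_\theta\text{ a.e.},\ X\in A\}$$
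is nonempty.

**Assumption 2 (Costs).** The costs $f_\theta:\mathbb R^T\times\mathbb R^T\to\mathbb R$ are measurable in $\theta$, and convex and differentiable in their first variable. Moreover $\sup_\theta|\nabla_1f_\theta(0,0)|<\infty$, and

$$|\nabla_1f_\theta(a,P)-\nabla_1f_\theta(a',Q)|\le L\big(|a-a'|+|P-Q|\big).\tag{2}$$

Subtracting $f_\theta(0,Z)$ from the cost changes nothing, so we assume $f_\theta(0,Z)=0$. For a profile $x$ and a point $Z\in\mathbb R^T$, set

$$F(x,Z)=\int f_\theta(x_\theta,Z)\,d\theta,\qquad g(x,Z)=\big(\nabla_1f_\theta(x_\theta,Z)\big)_\theta,\qquad g_x=g(x,X).$$

Following [1], a *variational Wardrop equilibrium* (VWE) is a profile $x^*\in\mathcal X(A)$ such that

$$\langle g_{x^*},x-x^*\rangle\ge0\qquad\forall x\in\mathcal X(A).\tag{3}$$

### 2.2. Monotonicity on a ball

**Definition 2.1.** Let $\beta>0$ and $R\le r\le\infty$. The game is *$(\beta,r)$-monotone* if

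$$\langle g_x-g_y,x-y\rangle\ge\beta|X-Y|^2\tag{4}$$

for all profiles $x,y$ with values in $B_r$. Its *condition number* is $\kappa=L/\beta$.

This is the aggregative strong monotonicity of [1], with $B_r$ in place of $\mathcal M$. Testing constant profiles gives $\kappa\ge1/2$. A continuous monotone operator on a nonempty closed bounded convex subset of a Hilbert space has a solution of its variational inequality [15], so a VWE exists. By (3) and (4), all VWE have the same aggregate $X^*$.

**Proposition 2.1.** *In (1), let $\mathbf c$ be strongly monotone with modulus $\beta_0$. Let each $d_\theta$ be convex with $L_d$-Lipschitz gradient, and let each $n_\theta$ be $L_n$-Lipschitz. Then (4) holds for all profiles, with $\beta=\beta_0-L_dL_n^2/4$.*

*Proof.* Put $\delta=n_\theta(X)-n_\theta(Y)$ and $p=\nabla d_\theta(x_\theta-n_\theta(X))-\nabla d_\theta(y_\theta-n_\theta(Y))$. Cocoercivity of $\nabla d_\theta$ gives
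$$\langle p,x_\theta-y_\theta\rangle\ge|p|^2/L_d-|p||\delta|\ge-L_d|\delta|^2/4 .$$
Integrate and add the tariff term. ∎

The monotonicity on distributions used in [5, 6] is much more rigid.

**Proposition 2.2.** *Let $f$ satisfy (2), and let $D\subset\mathbb R^T$ be open and convex. Suppose that*
$$\int\big(f(\cdot,X)-f(\cdot,X')\big)\,d(\nu-\nu')\ge0$$
*for all finitely supported probability measures $\nu,\nu'$ on $D$, where $X,X'$ are their means. Then, on $D\times D$ and up to a function of $X$, we have $f(x,X)=\langle x,\mathbf c(X)\rangle-u(x)$ for some $\mathbf c$ and $u$.*

*Proof.* Fix $X\in D$ and a small vector $H$. The function $\varphi=f(\cdot,X)-f(\cdot,X+H)$ is $L|H|$-Lipschitz. Let $\nu$ have mean $X$. Apply the hypothesis to the pair $(\nu,\delta_{X+H})$, and then to $\delta_X$ and the translate of $\nu$ by $H$. This gives $|\int\varphi\,d\nu-\varphi(X)|\le L|H|^2$.

Now let $\nu_0$ have any mean $Z$, and write $X=sZ+(1-s)w$ with $s\in(0,1)$ and $w\in D$. Comparing $s\nu_0+(1-s)\delta_w$ with $s\delta_Z+(1-s)\delta_w$ gives $|\int\varphi\,d\nu_0-\varphi(Z)|\le2L|H|^2/s$. Hence $X\mapsto\int f(\cdot,X)\,d\nu_0-f(Z,X)$ has zero derivative on $D$ and is constant. So every difference $f(\cdot,X)-f(\cdot,X')$ is affine. ∎

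### 2.3. Best replies and the gap

Define

$$m(Z)=\min_{\mathcal X(A)}F(\cdot,Z),\qquad Br(Z)=\operatorname*{argmin}_{\mathcal X(A)}F(\cdot,Z),\qquad\Gamma(x)=F(x,X)-m(X).$$

The minimum is attained by weak compactness. On $\mathcal X(A)$, the *gap* $\Gamma$ is nonnegative and vanishes exactly at the VWE.

Without a coupling constraint, $Br(Z)$ consists of the profiles in which almost every player optimizes individually. The gap is then the average gain from deviating. With a constraint, the reply is collective, like the deviations in (3).

By (2),
$$|F(y,Q)-F(y',Q)-F(y,P)+F(y',P)|\le L\|y-y'\||P-Q| .$$
It follows that $F$, $m$ and $\Gamma$ are Lipschitz for feasible profiles and aggregates in $B_R$. It also follows that

$$F(y,Q)-m(Q)\le L\|y-y'\|\,|P-Q|\qquad\text{if } y\in Br(P),\ y'\in Br(Q).\tag{5}$$

**Definition 2.2.**

i) A *best-reply trajectory* is a Lipschitz curve $x:[0,\infty)\to\mathcal X(A)$ such that $x(t)+\dot x(t)\in Br(X(t))$ for almost every $t$.

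ii) A *fictitious play* starts from any $X_0\in B_R$ and satisfies, for $k\ge1$,
$$y_k\in Br(X_{k-1}),\qquad x_k=\frac1k\sum_{j=1}^ky_j,\qquad X_k=\int x_k.$$

## 3. Learning in a Monotone Nonatomic Aggregative Game

### 3.1. Convergence of the gap and of the aggregate

**Theorem 3.1 (Convergence).** *Under Assumptions 1 and 2, let the game be $(\beta,r)$-monotone with $r\ge24\kappa R$. Then*
$$|X-X^*|^2\le\frac{24\kappa}{\beta}\,\Gamma(x)\qquad\forall x\in\mathcal X(A),$$
*and the following hold.*

*i) Every best-reply trajectory satisfies $\Gamma(x(t))\le e^{-t/(14\kappa)}\,\Gamma(x(0))$.*

*ii) Every fictitious play satisfies $\Gamma(x_k)\le C\kappa^3LR^2\,k^{-c/\kappa^2}$ for all $k\ge1$.*

The proof rests on three lemmas. The first one detaches the aggregate from the profile. We use Lyapunov's convexity theorem [16] in the following form. For an integrable map $\phi:\Theta\to\mathbb R^n$ and $\lambda\in[0,1]$, there is a measurable set $E$ with $\int_E\phi=\lambda\int\phi$.

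**Lemma 3.1 (Decoupling).** *Let the game be $(\beta,r)$-monotone, and let $\lambda\in(0,1)$ satisfy $r\ge2R/\lambda$. Take profiles $x,y$ with values in $B_R$, and points $P,Q\in B_R$. Put*
$$V=Y-X,\qquad\Delta=Q-P,\qquad U=\frac{\Delta-(1-\lambda)V}{\lambda}.$$
*Then*

$$(1-\lambda)\,\langle g(y,Q)-g(x,P),y-x\rangle\ge\beta|\Delta|^2-\lambda L|U|\big(|U|+|\Delta|\big).\tag{6}$$

*Proof.* Let $\phi_0(\theta)$ be the integrand of the inner product in (6). Apply Lyapunov's theorem to $(1,x,y,\phi_0)$ to get a set $E$ of measure $\lambda$. On $E$, replace $x$ and $y$ by the constants

$$w=\frac{P-(1-\lambda)X}{\lambda},\qquad w'=\frac{Q-(1-\lambda)Y}{\lambda}.$$

The new profiles take values in $B_{2R/\lambda}$, and their aggregates are $P$ and $Q$. Since $w'-w=U$, inequality (4) for these profiles reads

$$(1-\lambda)\int\phi_0+\int_E\langle\nabla_1f_\theta(w',Q)-\nabla_1f_\theta(w,P),U\rangle\,d\theta\ge\beta|\Delta|^2.$$

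Bound the second integral by (2). ∎

For the rest of the proof, set

$$\eta=\frac1{12\kappa},\qquad\omega=\frac\eta{1+\eta}\in\Big[\frac1{14\kappa},\frac17\Big].$$

**Lemma 3.2.** *If $r\ge24\kappa R$, then with the notation of Lemma 3.1,*

$$\langle g(y,Q)-g(x,P),y-x\rangle\ge\tfrac\beta2|\Delta|^2\qquad\text{if }\Delta=(1+\eta)V,\tag{7}$$

$$\langle g(y,Q)-g(x,P),y-x\rangle\ge-9L\big(|\Delta|^2+|V|^2\big)\qquad\text{in all cases.}\tag{8}$$

*Proof.* For (7), take $\lambda=\eta$. Then $U=2V$ and $|U|\le2|\Delta|$. The right side of (6) is therefore at least $(\beta-6\eta L)|\Delta|^2=\frac\beta2|\Delta|^2$.

For (8), take $\lambda=1/2$, so that $U=2\Delta-V$. Then use $(2|\Delta|+|V|)(3|\Delta|+|V|)\le9(|\Delta|^2+|V|^2)$. ∎

Inequality (7) says that monotonicity survives when the aggregate is arbitrary and moves slightly faster than the profile. The excess speed produces the decay rate.

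**Lemma 3.3 (Descent and error bound).** *Assume (7). Let $x,y\in\mathcal X(A)$, $t\in[0,1]$ and $x'=x+t(y-x)$. Then*

$$F(x',X')-F(y,X')\le(1-\omega t)\Gamma(x)-\tfrac\beta2t(1-t)|Y-X|^2,\tag{9}$$

$$\Gamma(x)\ge\tfrac{\eta\beta}2|X-X^*|^2.\tag{10}$$

*Proof.* We may assume $t>0$. Put $v=y-x$ and $\tau=t/(1+\eta)$, and consider the convex functions
$$\varphi(s)=F(x+sv,X),\qquad\psi(s)=F(x+sv,X').$$
For $0\le s\le1-\tau$, apply (7) to the profiles $x+sv$ and $x+(s+\tau)v$, with $P=X$ and $Q=X'$. Dividing by $\tau\le t$ gives

$$\psi'(s+\tau)-\varphi'(s)\ge\tfrac\beta2t|V|^2.$$

Integrate over $s$ and use $\varphi(1-\tau)\ge m(X)$:

$$\psi(\tau)-\psi(1)\le\Gamma(x)-\tfrac\beta2t(1-\tau)|V|^2.$$

By convexity, $\psi(t)-\psi(1)\le\frac{1-t}{1-\tau}\big(\psi(\tau)-\psi(1)\big)$. Since $\frac{1-t}{1-\tau}\le1-(t-\tau)=1-\omega t$, this proves (9).

For (10), let $z=x^*+(x-x^*)/(1+\eta)$. Apply (7) to $x^*$ and $z$, with $P=X^*$ and $Q=X$. Together with (3), it gives $\langle g(z,X),z-x^*\rangle\ge\frac\beta2|X-X^*|^2$. Now $x-z=\eta(z-x^*)$, so convexity yields

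$$\Gamma(x)\ge F(x,X)-F(z,X)\ge\langle g(z,X),x-z\rangle\ge\tfrac{\eta\beta}2|X-X^*|^2.\qquad∎$$

*Proof of the first bound and of part i) of Theorem 3.1.* The first bound is (10).

Let $y=x+\dot x$. For almost every $t$, the Lipschitz maps $x$ and $\Gamma\circ x$ are differentiable at $t$, we have $y(t)\in Br(X(t))$, and $t$ is a Lebesgue point of $y$. Fix such a $t$. There is a sequence $h\downarrow0$ along which $y(t+h)\in Br(X(t+h))$ and $\|y(t+h)-y(t)\|\to0$. Along this sequence, (5) gives

$$F\big(y(t),X(t+h)\big)-m\big(X(t+h)\big)=o(h).$$

Also $x(t+h)=x(t)+h(y(t)-x(t))+o(h)$. Hence (9) and the Lipschitz continuity of $F$ give

$$F\big(x(t+h),X(t+h)\big)-F\big(y(t),X(t+h)\big)\le(1-\omega h)\Gamma(x(t))+o(h).$$

Adding the two estimates shows that $\frac d{dt}\Gamma(x(t))\le-\omega\Gamma(x(t))$. Gronwall's lemma concludes. ∎

### 3.2. Fictitious play

In discrete time, consecutive best replies may be far apart, and the error in (5) is as large as the step. We therefore average the replies over blocks and compare all dyadic block lengths.

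*Proof of part ii) of Theorem 3.1.* Replacing $f_\theta$ by $f_\theta(R\,\cdot,R\,\cdot)/(LR^2)$, we may assume $L=R=1$. Then $\beta=1/\kappa\le2$. Write $\Gamma_b=\Gamma(x_b)$.

*Step 1: blocks.* For integers $1\le p<b$, put $t=p/b$ and

$$\bar y_p(b)=\frac1p\sum_{b-p<j\le b}y_j,\qquad v_p(b)=\int\bar y_p(b)-X_{b-p},\qquad e_p(b)=\frac{F(\bar y_p(b),X_b)-m(X_b)}{t}.$$

We have $x_b=x_{b-p}+t(\bar y_p(b)-x_{b-p})$. Hence $X_b-X_{b-p}=t\,v_p(b)$, with $|v_p(b)|\le2$.

Each $y_j$ in the block is a best reply to a point within distance $2t$ of $X_b$. By (5) and convexity, $0\le e_p(b)\le4$. The same argument gives $\Gamma_b\le4$. By (9),

$$\Gamma_b\le(1-\omega t)\Gamma_{b-p}+t\Big(e_p(b)-\tfrac\beta2(1-t)|v_p(b)|^2\Big).\tag{11}$$

In particular, $\Gamma_b\le\Gamma_{b-p}+4p/b$.

Fix $k$ and set $\delta=\beta/108$. If $k^{-1/4}>\delta/4$, the claim follows from $\Gamma_k\le4$. Otherwise, let $k_0=\lceil\sqrt k\rceil$ and $n=\lfloor\frac14\log_2k\rfloor$. From now on,
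$$p\in\{1,2,4,\dots,2^n\},\qquad k_0<b\le k,$$
so that $t\le k^{-1/4}\le\delta/4$. Define

$$\pi_b=k^{-\omega}b^{\omega-1},\qquad E_p=\sum_b\pi_be_p(b),\qquad S_p=\sum_b\pi_b|v_p(b)|^2,\qquad\varepsilon=k^{-\omega/2}.$$

The weights are decreasing and satisfy $\pi_b\le1/b$. Also $p/k_0\le k^{-1/4}\le\varepsilon$. Therefore, for every sequence $u$ with $|u|\le4$,

$$\sum_b\pi_b\le\frac1\omega,\qquad\sum_b\pi_b\frac pb\le\varepsilon,\qquad\Big|\sum_b\pi_b\big(u(b-p)-u(b)\big)\Big|\le\frac{8p}{k_0}\le8\varepsilon.\tag{12}$$

*Step 2: every block length bounds the gap.* For $t\le1/2$ we have $1-\omega t\le(1-t)^\omega+t^2$. Put $a_b=(b/k)^\omega\Gamma_b$, and multiply (11) by $(b/k)^\omega/p$:

$$\frac{a_b-a_{b-p}}p\le\pi_b\Big(e_p(b)-\tfrac\beta4|v_p(b)|^2+4t\Big).$$

Sum over $b$. The left side becomes the mean of $a$ over $(k-p,k]$, minus its mean over $(k_0-p,k_0]$. The first mean is at least $\Gamma_k-8p/k$, by the remark following (11). The second is at most $4(k_0/k)^\omega\le8\varepsilon$. Thus

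$$\Gamma_k+\tfrac\beta4S_p\le E_p+O(\varepsilon).\tag{13}$$

*Step 3: doubling the block length.* Let $2p\le2^n$. Put $h=\bar y_p(b-p)-\bar y_p(b)$ and $H=\int h$. For $s\in[0,1]$, define

$$\varphi(s)=F(\bar y_p(b)+sh,X_b),\qquad\psi(s)=F(\bar y_p(b)+sh,X_{b-p}).$$

Let $\sigma=t/\delta\le1/4$ and $0\le s\le1/2$. Apply (8) to the profiles with parameters $s$ and $s+\sigma$, with $P=X_b$ and $Q=X_{b-p}$. Dividing by $\sigma$ gives

$$\varphi'(s)\le\psi'(s+\sigma)+9t\big(\delta|v_p(b)|^2+|H|^2/\delta\big).$$

We integrate over $[0,1/2]$. On the left we obtain $\varphi(\frac12)-\varphi(0)=2t\,e_{2p}(b)-t\,e_p(b)$. On the right, convexity and $\psi(\sigma)\ge m(X_{b-p})$ give

$$\psi(\tfrac12+\sigma)-\psi(\sigma)\le\frac{\psi(1)-\psi(\sigma)}{2(1-\sigma)}\le\frac23\cdot\frac t{1-t}\,e_p(b-p).$$

Consequently,

$$e_{2p}(b)\le\tfrac12e_p(b)+\tfrac13e_p(b-p)+\tfrac94\big(\delta|v_p(b)|^2+|H|^2/\delta\big)+O(t).$$

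Since $X_{b-p}-X_{b-2p}=O(t)$, we have
$$H=v_p(b-p)-v_p(b)+O(t),\qquad v_{2p}(b)=\tfrac12\big(v_p(b-p)+v_p(b)\big)+O(t).$$
The parallelogram identity then gives

$$|H|^2=2|v_p(b-p)|^2+2|v_p(b)|^2-4|v_{2p}(b)|^2+O(t).$$

Summing against $\pi_b$ and using (12), we find

$$E_{2p}\le\tfrac56E_p+\tfrac\beta{48}S_p+\tfrac9\delta(S_p-S_{2p})+O(\varepsilon/\beta).\tag{14}$$

*Step 4: contraction.* Let $\Lambda_p=E_p+\frac9\delta S_p$. By (13), $\frac\beta{48}S_p\le\frac1{12}E_p+O(\varepsilon)$. So (14) implies

$$\Lambda_{2p}\le\Lambda_p-\tfrac1{12}E_p+O(\varepsilon/\beta).$$

Again by (13), $\Lambda_p\le3892\,\beta^{-2}E_p+O(\varepsilon/\beta^2)$. With $c_1=1/(12\cdot3892)$, it follows that

$$\Lambda_{2p}\le(1-c_1\beta^2)\Lambda_p+O(\varepsilon/\beta).$$

Finally, $\Lambda_1=O(\beta^{-2})$ by (12). Iterate $n$ times, and apply (13) with $p=2^n$:

$$\Gamma_k\le O(\beta^{-2})(1-c_1\beta^2)^n+O(\beta^{-3})\,k^{-\omega/2}.$$

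Since $n\ge\frac14\log_2k-1$ and $\omega\ge\beta^2/28$, this is the announced bound. ∎

**Remark 3.1 (Rates).** Consider the cost $\frac12|x-X|^2+\beta\langle x,X\rangle$ on $B_R$, with $0<\beta<1$. It is $(\beta,\infty)$-monotone with $L=1$, and $Br(X)=(1-\beta)X$. From constant profiles, the gap decays like $e^{-2t/\kappa}$ in continuous time and like $k^{-2/\kappa}$ in discrete time. The exponent in i) therefore has the optimal order.

We do not know whether $\kappa^{-2}$ can be replaced by $\kappa^{-1}$ in ii) in general. It can when the costs are uniformly strongly convex in the player's own action, if the prefactor may depend on the game. Indeed, $\|y_{k+1}-y_k\|=O(1/k)$ in that case. Then (5) and (11) give $\Gamma_k\le(1-\omega/k)\Gamma_{k-1}+O(k^{-2})$, whence $\Gamma_k=O(k^{-\omega})$.

### 3.3. Games with a finite number of types

Suppose that $(\mathcal X_\theta,f_\theta)$ is constant on each cell of a partition $\Theta_1,\dots,\Theta_I$, with masses $\mu_i$. A profile is *symmetric* if it is constant on each cell. Symmetric VWE solve a finite-dimensional variational inequality [1], and it is natural to assume monotonicity for that problem alone. The set $E$ of Lemma 3.1 must then be a union of cells.

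**Theorem 3.2 (Finite types).** *Under Assumptions 1 and 2, suppose that for some $\alpha>0$*

$$\langle g_x-g_y,x-y\rangle\ge\alpha\|x-y\|^2\tag{15}$$

*for all symmetric profiles $x,y$, and that $\max_i\mu_i\le\alpha/(160L)$. Then every symmetric best-reply trajectory satisfies*
$$\Gamma(x(t))\le e^{-\alpha t/(162L)}\,\Gamma(x(0)).$$
*Along every best-reply trajectory, the aggregate converges exponentially to that of the symmetric VWE.*

*Proof.* We prove (7) for symmetric profiles, with $\beta=\alpha$ and $\eta=\alpha/(160L)$. Note that $\alpha\le2L$.

Let $h=y-x$ and $\Delta=(1+\eta)V$. Since all cells have mass at most $\eta$, they can be arranged into groups with masses in $[\eta,3\eta]$. One group $E$, of mass $\lambda$, satisfies $\int_E|h|^2\le\lambda\|h\|^2$. Set

$$\tilde x=x+\mathbf 1_E\frac{P-X}\lambda,\qquad\tilde y=y+\mathbf 1_E\frac{Q-Y}\lambda.$$

These profiles are symmetric, with aggregates $P$ and $Q$. Their difference is $\tilde h=h+\mathbf 1_E\,\eta V/\lambda$.

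We have $|V|\le\|h\|$. Hence the $L^2(E)$-norms of $h$, $\tilde h$ and $\Delta$ are at most $1$, $2$ and $2$ times $\sqrt\lambda\|h\|$, respectively. By (2), the set $E$ contributes at most $3L\lambda\|h\|^2$ in absolute value to $\langle g(y,Q)-g(x,P),h\rangle$. It contributes at most $8L\lambda\|h\|^2$ to $\langle g_{\tilde y}-g_{\tilde x},\tilde h\rangle$. Outside $E$ the two integrands agree. So (15) gives

$$\langle g(y,Q)-g(x,P),h\rangle\ge\big(\alpha(1-\lambda)-11L\lambda\big)\|h\|^2\ge(\alpha-39\eta L)\|h\|^2\ge\tfrac\alpha2|\Delta|^2.$$

Lemma 3.3 and the proof of Theorem 3.1 i) now apply to symmetric profiles, with $\omega=\eta/(1+\eta)\ge\alpha/(162L)$.

Finally, averaging over each cell preserves aggregates and feasibility. By Jensen's inequality it also preserves best replies. It therefore turns any trajectory into a symmetric one with the same aggregate. ∎

## 4. Construction of a Cycling Game

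Let $J$ be the rotation of $\mathbb R^2$ by a right angle. The cost $\frac12|x-X|^2-\langle x,JX\rangle$ is monotone with modulus zero. Its unconstrained best reply $X+JX$ makes the aggregate rotate. We now make this game strongly monotone on a very large set, without changing its best replies on an annulus.

**Theorem 4.1 (Sharpness of both thresholds).** *For every sufficiently large $\kappa$, there is a game with $T=2$, no coupling constraint, a common action set $B_R$ and a common smooth cost, with the following properties. Assumptions 1 and 2 hold with $R=6$ and $L=3$, and, for $\alpha=L/\kappa$:*

*i) inequality (15) holds for all profiles with values in $B_{c\kappa R}$, so the game is $(\alpha,c\kappa R)$-monotone;*

*ii) inequality (15) holds for all profiles that are symmetric for a given partition, provided that every cell has mass at least $C/\kappa$;*

*iii) the unique equilibrium is $x^*=0$, but every best-reply trajectory with $1\le|X(0)|\le4$ satisfies $X(t)=e^{tJ}X(0)$. Every fictitious play with $1\le|X_0|\le2$ stays in $\{|X|\ge1\}$ and does not converge.*

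*Proof.* *Step 1: the cost.* Fix three smooth cutoffs with values in $[0,1]$:

- $\zeta$ is compactly supported in $\mathbb R^2$ and equals $1$ on $B_{10}$;
- $\xi$ is supported in $\{\frac12\le|X|\le5\}$ and equals $1$ on $\{1\le|X|\le4\}$;
- $\vartheta:\mathbb R\to[0,1]$ is even, vanishes on $[-4,4]$ and equals $1$ outside $(-5,5)$.

Let $\epsilon=6/\kappa$ and $\ell=1/(M\epsilon)$, where the absolute constant $M$ is chosen in Step 2. Put $\rho(s)=\vartheta(s)\tanh(|s|/\ell)$ and $\varpi(s)=\int_0^s\rho$. With $de$ the uniform probability on the unit circle, define

$$\chi(z,X)=-\zeta(z)\,\xi(X)\frac{\langle z,X\rangle\langle z,JX\rangle}{|X|^2},\qquad\Omega(z,X)=\int\varpi(\langle e,z\rangle)\arctan\langle e,X\rangle\,de,$$

$$\Psi(z,X)=\tfrac12|z|^2+\langle z,\epsilon X-JX\rangle+\epsilon\chi(z,X)+\Omega(z,X).$$

The cost is $f(x,X)=\Psi(x-X,X)$, up to the normalization of Section 2.1.

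The three added terms have distinct roles. The term $\epsilon\langle z,X\rangle$ creates strong monotonicity. The term $\epsilon\chi$ cancels its effect on best replies. The term $\Omega$ compensates for the truncation of $\chi$.

*Step 2: second derivatives.* Let $\mathsf P=\partial_X\nabla_z\chi$. It vanishes for $|X|>5$. For $|z|\le10$ it coincides with a matrix $\mathsf P_0(z,X)$ that is linear in $z$. In operator norm, there is an absolute constant $C_0$ such that everywhere

$$|\mathsf P|\le C_0,\qquad|\mathsf P-\mathsf P_0|\le C_0|z|.$$

Next, let

$$\mathsf N=\partial_X\nabla_z\Omega=\int\frac{\rho(\langle e,z\rangle)}{1+\langle e,X\rangle^2}\,ee^\top de.$$

This matrix is symmetric, and $0\preceq\mathsf N\preceq\frac12I$. If $|z|\ge10$, then $\rho(\langle e,z\rangle)\ge\frac14\min(|z|/\ell,1)$ on the arcs where $|\langle e,z\rangle|\ge|z|/2$. So there is an absolute constant $c_0>0$ such that

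$$\mathsf N\succeq c_0\min(|z|/\ell,1)\,I\qquad\text{for }|z|\ge10,\ |X|\le5.\tag{16}$$

Choose $M=2C_0/c_0$, so that $c_0/(2\ell)=C_0\epsilon$. Since $|\rho'|=O(1/\ell)=O(\epsilon)$, we have uniformly in $(z,X)$

$$\mathsf D:=\nabla_z^2\Psi=I+O(\epsilon),\qquad\mathsf K:=\partial_X\nabla_z\Psi=-J+\epsilon I+\epsilon\mathsf P+\mathsf N.$$

The derivatives of $\nabla_1f$ in $x$ and in $X$ are $\mathsf D$ and $\mathsf K-\mathsf D$. For small $\epsilon$, the cost is therefore strongly convex in $x$, and (2) holds with $L=3$.

*Step 3: monotonicity.* Take a profile $x$ and put $z=x-X$, so that $\int z=0$. Write a direction as $h=h^0+H$, with $H=\int h$. With all matrices evaluated at $(z_\theta,X)$,

$$q:=\frac d{ds}\Big|_{s=0}\langle g_{x+sh},h\rangle=\int\langle h^0+H,\ \mathsf Dh^0+\mathsf KH\rangle.$$

We use three facts: $\int h^0=0$, $\langle H,JH\rangle=0$, and
$$|\langle h^0,\mathsf NH\rangle|\le\tfrac14|h^0|^2+\tfrac12\langle H,\mathsf NH\rangle .$$
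They give

$$q\ge\big(\tfrac34-O(\epsilon)\big)\|h^0\|^2+\epsilon|H|^2-O(\epsilon)\|h^0\||H|+\mathcal R,\qquad\mathcal R:=\int\big\langle H,(\epsilon\mathsf P+\tfrac12\mathsf N)H\big\rangle.$$

For small $\epsilon$, Young's inequality yields $q\ge\frac\epsilon2\|h\|^2+\mathcal R=\alpha\|h\|^2+\mathcal R$.

If $|X|>5$, then $\mathsf P=0$ and $\mathcal R\ge0$. If $|X|\le5$, we claim that $\mathcal R\ge0$ in each of the following two cases.

(a) *$|z_\theta|\le\ell$ almost everywhere.* Since $\int z=0$, we have $\int\mathsf P_0=0$. Hence $\int\mathsf P=\int_{|z|>10}(\mathsf P-\mathsf P_0)$, and (16) gives
$$\mathcal R\ge|H|^2\int_{|z|>10}|z|\Big(\frac{c_0}{2\ell}-C_0\epsilon\Big)=0.$$

(b) *$\mu\{|z_\theta|>\ell\}\ge1/\ell$.* We may assume $\ell\ge10$. Then (16) gives $\mathcal R\ge|H|^2\big(c_0/(2\ell)-C_0\epsilon\big)=0$.

Profiles with values in $B_{\ell/2}$ satisfy (a). Symmetric profiles whose cells all have mass at least $1/\ell$ satisfy (a) or (b). Both classes are convex, so integrating $q$ along segments proves (15) on each of them. Since $\ell=\kappa/(6M)$, this gives i) and ii).

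*Step 4: the dynamics.* We have $\nabla_z\Psi(0,0)=0$. So $x^*=0$ is an equilibrium, and it is unique by i).

Let $1\le|X|\le4$. At $z=JX$ we have $\nabla_z\chi=-X$. We also have $\nabla_z\Omega=0$, because $|\langle e,z\rangle|\le4$. Hence $\nabla_z\Psi(JX,X)=0$. As $|X+JX|\le4\sqrt2<6$, the unique best reply of every player is $X+JX$.

By strong convexity, the best reply is a Lipschitz function of $X$. The aggregate of a trajectory therefore solves an ordinary differential equation with unique solutions. On the annulus this equation is $\dot X=JX$.

For fictitious play, $X_k=(I+J/k)X_{k-1}$ as long as $X_{k-1}$ is in the annulus. The norm increases, but by a total factor of at most

$$\prod_{k\ge1}(1+k^{-2})^{1/2}=\Big(\frac{\sinh\pi}{\pi}\Big)^{1/2}<2.$$

So the iterates never leave the annulus. Their angle increases by $\arctan(1/k)$ at step $k$. These increments tend to zero and have infinite sum, so $(X_k)$ accumulates on a whole circle. ∎

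**Remark 4.1.** The action set is fixed, while $c\kappa R\to\infty$. After a translation, the example is thus strongly monotone on the cube $\mathcal M$ of [1] for large $\kappa$. The cycles can also be made attracting. Steps 2 and 3 hold for any fixed smooth $\xi$ supported in $\{\frac12\le|X|\le5\}$. For $1\le|X|\le3$ and small $\epsilon$, solving $\nabla_z\Psi=0$ gives
$$\dot X=\frac{\epsilon(\xi-1)X+(1-\epsilon^2\xi)JX}{1-\epsilon^2\xi^2}.$$
A radial $\xi$ that decreases through the value $1$ at $|X|=2$ produces a stable limit cycle.

## 5. Conclusion

Monotonicity on feasible profiles is enough for the existence and uniqueness of the equilibrium aggregate, but not for reaching it by best replies. Convergence is guaranteed once monotonicity extends to a radius of order $\kappa R$, and no smaller order suffices. For finite-type models that are monotone on symmetric profiles, a second requirement appears: each type must have mass of order at most $1/\kappa$.

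Three questions remain. The first is the optimal exponent of fictitious play, which lies between the orders $\kappa^{-2}$ and $\kappa^{-1}$. The second is whether strict monotonicity on the whole space, with no modulus, forces convergence. The third concerns interaction through several nonlinear statistics of the population, for which a small distant group may no longer be able to restore consistency.
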